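# LQG Graphon Mean Field Games: Uniqueness under Private Information via Causal Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a linear quadratic Gaussian graphon mean field game (LQG-GMFG) is computed on the premise that the mean field is deterministic. We determine when it remains the only equilibrium, whatever public or private payoff-irrelevant signals the agents receive. The horizon is finite, the nodal parameters are homogeneous, and the graphon is any bounded symmetric kernel. An equilibrium has depth $k$ if each agent knows its own state and the first $k$ iterated network averages at its node.

First, uniqueness at depth $k$ holds if and only if an operator inequality admits a causal multiplier. Second, the operator Riccati equation of Gao, Caines and Huang is solvable if and only if uniqueness holds at some finite depth. The number of distinct non-zero eigenvalues, if finite, is then a sufficient depth, and this bound is sharp. Third, the same criterion decides whether all approximate equilibria of large finite games, with open-loop deviations and vanishing observation error, converge to the LQG-GMFG solution.

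## I. Introduction

Traders, firms and users of a power network see little beyond their own neighborhoods, and what they see differs from one agent to the next. Graphon mean field game theory [2] supplies decentralized strategies for such populations. In the linear quadratic case, Gao, Caines and Huang [1] reduce the limit game to forward-backward equations, decompose these along the eigenspaces of the graphon, and solve them through a non-symmetric operator Riccati equation.

The uniqueness established in [1] is uniqueness among deterministic mean fields. Agents who receive correlated signals may react to them because they expect their neighbors to do so, and the mean field is then random. Each agent must forecast the forecasts of others [3]. Since conditional expectations at different nodes do not commute with the graphon, the eigendirections no longer decouple. We ask when the LQG-GMFG solution is nevertheless the only equilibrium, and how much of the network the agents must observe for the Riccati equation to settle the question.

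Contraction and monotonicity conditions give sufficient criteria for uniqueness in graphon games [1], [4], [5], in graphon games with common noise [6], and on sparse graphs [7]. Huang and Zhou [8] showed that a non-symmetric Riccati equation characterizes asymptotic solvability of classical mean field games with full state feedback. Random mean fields appear as limits of finite games in [9], and correlated mean field equilibria are introduced in [10]. For static games, equilibria across information structures are studied in [11], uniqueness across them in [12], [13], and the potential case in [14]. To our knowledge, no necessary and sufficient condition was available for the dynamic game, even on a constant graphon.

The contributions of this paper are:

- a necessary and sufficient condition for uniqueness at each depth, on every graphon and in every state dimension (Theorem 1);
- the equivalence of the Riccati condition of [1] with uniqueness at some finite depth, with bounds on that depth (Theorem 2);
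- the corresponding convergence theorem for finite games with open-loop deviations, and its converse (Theorem 3);
- examples showing that the eigenvalue bound on the depth is attained (Section VII). In one of them the coefficients are constant, the Riccati equation is solvable on every horizon, and all agents observe their states and network averages. Uniqueness still fails.

Several ideas are borrowed. Duality between correlated equilibria and plans of deviation goes back to [15], [16], and the construction of Gaussian equilibria from covariance constraints to [11]. Multipliers and separation proofs of their necessity come from robust control [17], [18], as do certificates that are polynomial in a parameter [19]. Section V uses a triangular factorization in the spirit of [20].

*Notation:* Let $U=L^2([0,T];\mathbb R^n)$ and $\mathcal H=L^2([0,1];U)$. A graphon $\mathbf M$ is a bounded symmetric measurable function on $[0,1]^2$, identified with its compact integral operator. Its spectrum $\sigma(\mathbf M)$ contains $0$, and $d(\mathbf M)$ is the number of its distinct non-zero eigenvalues. The rank-one operator $h\mapsto\langle b,h\rangle a$ is written $ab^*$. Constants $C$ may change from line to line.

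## II. Preliminaries

### A. The LQG-GMFG Solution

An agent facing a network mean field $z$ has dynamics and cost

$$dx=(Ax+Bu+Dz)\,dt+\Sigma\,dw, \tag{1}$$

$$J(u;z)=\mathbb E\Big[\int_0^T\big(|x-H(z+\eta)|_Q^2+|u|^2\big)dt+|x(T)-H(z(T)+\eta)|_{Q_T}^2\Big]. \tag{2}$$

The $n\times n$ matrices $A,B,D$ are bounded and piecewise continuous in time, and $Q,Q_T\ge0$. The control weight $R>0$ of [1] has been absorbed into $B$. Put $S=BB^\top$.

Given initial nodal means $\mathbf x_0\in L^2([0,1];\mathbb R^n)$, the forward-backward equations are

$$\begin{aligned}\dot{\mathbf x}&=A\mathbf x+D\mathbf z-S\mathbf p,&\mathbf x(0)&=\mathbf x_0,\qquad\mathbf z=\mathbf M\mathbf x,\\-\dot{\mathbf p}&=A^\top\mathbf p+Q(\mathbf x-H(\mathbf z+\eta)),&\mathbf p(T)&=Q_T(\mathbf x(T)-H(\mathbf z(T)+\eta)).\end{aligned} \tag{3}$$

For a real parameter $\lambda$, consider the Riccati equation

$$-\dot F=A^\top F+F(A+\lambda D)-FSF+Q(I-\lambda H),\qquad F(T)=Q_T(I-\lambda H). \tag{4}$$

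At $\lambda=0$ it has the usual regulator solution $\Pi$. With $\mathbf s=\mathbf p-\Pi\mathbf x$, system (3) becomes the system for $(\mathbf z,\mathbf s)$ in [1]. A solution of (3) defines the *LQG-GMFG control* at node $\alpha$,

$$u^*=-B^\top(\Pi x^*+\mathbf s_\alpha), \tag{5}$$

where $x^*$ solves (1) with $z=\mathbf z_\alpha$. By LQG tracking theory, $u^*$ minimizes $J(\cdot\,;\mathbf z_\alpha)$ in any filtration that contains the initial state and for which $w$ is a Wiener process.

We shall use the following condition.

**(R)** Equation (4) has a solution on $[0,T]$ for every $\lambda\in\sigma(\mathbf M)$.

This is assumption (A1) of [1], the solvability of the operator Riccati equation. Indeed, $F=\Pi+\lambda\bar P$ turns (4) into the equations of [1, Cor. 1]. Conversely, under (R) the function $(F-\Pi)/\lambda$ is analytic near $\sigma(\mathbf M)$, and evaluating it at $\mathbf M$ solves the operator equation. We take the terminal values of $\mathbf s$ and $\bar P$ with the minus sign that (2) requires; [1] prints a plus sign.

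### B. Mode Operators and Causality

For $v\in U$, solve

$$\begin{aligned}\dot x&=(A+\lambda D)x+Bv,&x(0)&=0,\\-\dot p&=A^\top p+Q(I-\lambda H)x,&p(T)&=Q_T(I-\lambda H)x(T).\end{aligned} \tag{6}$$

Define

$$X(\lambda)v=x,\qquad G(\lambda)v=v+B^\top p,\qquad O_k(\lambda)v=(v,x,\lambda x,\dots,\lambda^kx)\in U^{k+2}.$$

These operators are entire in $\lambda$. Both $X(\lambda)$ and $G(\lambda)-I$ have bounded kernels and are therefore compact. Integration by parts shows that $G(0)$ is self-adjoint and $G(0)\ge I$.

For an entire function $\Psi(\lambda)=\sum_j\lambda^j\Psi_j$ and a bounded self-adjoint operator $\mathbb T$, put $\Psi(\mathbb T)=\sum_j\mathbb T^j\otimes\Psi_j$. This operator is norm continuous in $\mathbb T$ and acts as $\Psi(\lambda)$ on the $\lambda$-eigenspace. Since $\mathbf M$ is compact,

$$G(\mathbf M)-G(0)\ \text{ and }\ O_k(\mathbf M)-O_k(0)\ \text{ are compact on }\mathcal H. \tag{7}$$

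In terms of $\mathbf u=-B^\top\mathbf p$, system (3) reads $G(\mathbf M)\mathbf u=\mathbf b$, where $\mathbf b$ depends continuously on $(\mathbf M,\mathbf x_0,\eta)$. By (7) and the Fredholm alternative, (3) has a unique solution whenever $G(\mathbf M)$ is injective.

A bounded operator $\Lambda:U^r\to U$ is *causal* if $1_{[0,t]}\Lambda=1_{[0,t]}\Lambda1_{[0,t]}$ for every $t$.

## III. LQG Graphon Mean Field Games with Private Information

As in [21], the population is represented by one agent with a uniformly distributed node label. Let $\Omega=\Omega^0\times[0,1]\times\Omega^1$ be a product probability space. Its coordinates are the aggregate randomness $\omega^0$, the label $\alpha$ and the individual randomness $\omega^1$.

Integration over $\omega^1$, denoted by $\bar{\mathbb E}$, is averaging over the population of a node. The network average of a random variable $y$ is

$$(\mathbb My)(\omega^0,\alpha)=\int_0^1\mathbf M(\alpha,\beta)\,(\bar{\mathbb E}y)(\omega^0,\beta)\,d\beta .$$

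The operator $\mathbb M$ is self-adjoint on $L^2(\Omega)$. It acts as $\mathbf M$ on the range of $\bar{\mathbb E}$ and vanishes on the orthogonal complement.

The initial state $\xi(\alpha,\omega^1)$ is square integrable, with $\bar{\mathbb E}\xi=\mathbf x_0$, and $w$ depends only on $\omega^1$. An *information structure* is such a space together with a filtration $(\mathcal F_t)$ for which $(\alpha,\xi)$ is $\mathcal F_0$-measurable and $w$ is a Wiener process.

Call $h\in L^2(\Omega;U)$ *adapted* if $1_{[0,t]}h$ is $\mathcal F_t$-measurable for all $t$. Let $\mathcal P$ be the orthogonal projection onto the adapted processes. The usual augmentation of the filtration does not change this space, and we assume it has been made. Step processes $\sum_jy_j1_{(t_j,t_{j+1}]}$ with $y_j$ measurable for $\mathcal F_{t_j}$ are dense in it: replace $h$ on each interval of a uniform grid by its average over the preceding interval.

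For an adapted control $u$, equation (1) with $z=\mathbb Mx$ is a linear integral equation in $L^2(\Omega)^n$. It determines $x$ and $z$.

**Definition 1.** An adapted control $u$ is an *equilibrium* if it minimizes $J(\cdot\,;z)$ over adapted controls, with the process $z$ held fixed. It has *depth* $k\ge0$ if $x,\mathbb Mx,\dots,\mathbb M^kx$ are adapted.

At depth $0$ an agent knows its own state, and at depth $1$ it also knows its network mean field. On a finite graph, represented by a step graphon, observing the nodal means within $k$ hops gives depth $k$. Agents may always know more than the depth requires. Signals generated by the equilibrium mean fields are allowed, since no individual can move those fields.

If (3) has a solution, then $\bar{\mathbb E}x^*=\mathbf x$. Hence $u^*$ is an equilibrium of every depth on every information structure.

**Definition 2.** The game is *$k$-determinate* if (3) has a solution and, on every information structure, $u^*$ is the only equilibrium of depth $k$.

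A $k$-determinate game is clearly $(k+1)$-determinate.

**Lemma 1.** Suppose that (3) has a solution. Then $u^*+v$ is an equilibrium of depth $k$ if and only if

$$O_k(\mathbb M)v\ \text{ is adapted}\qquad\text{and}\qquad\mathcal PG(\mathbb M)v=0. \tag{8}$$

*Proof.* The functional $J(\cdot\,;z)$ is strictly convex. Its gradient is $2(u+B^\top p)$, where $p$ solves, path by path,

$$-\dot p=A^\top p+Q(x-H(z+\eta)),\qquad p(T)=Q_T(x(T)-H(z(T)+\eta)). \tag{9}$$

Thus $u$ is an equilibrium exactly when $\mathcal P(u+B^\top p)=0$. This holds for $u^*$, with its adjoint $p^*$. The differences $x-x^*$ and $p-p^*$ solve (6) with $\mathbb M$ in place of $\lambda$. Since every $\mathbb M^jx^*$ is adapted, subtraction gives (8). ∎

## IV. Necessary and Sufficient Conditions for Uniqueness

### A. The Multiplier Criterion

**Definition 3.** A *multiplier of depth $k$* is a norm continuous family $\Lambda=(\Lambda_\alpha)_{\alpha\in[0,1]}$ of causal operators $U^{k+2}\to U$, acting node by node, such that

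$$\langle\Lambda O_k(\mathbf M)\mathbf v,\;G(\mathbf M)\mathbf v\rangle\ge\|\mathbf v\|^2\qquad\text{for all }\mathbf v\in\mathcal H. \tag{10}$$

Inequality (10) is deterministic and linear in $\Lambda$. When $\Lambda$ is a positive multiple of the projection onto the first component, it is strong monotonicity of $G(\mathbf M)$.

**Theorem 1 (Uniqueness at Depth $k$).** For every graphon and every $k\ge0$, the game is $k$-determinate if and only if it has a multiplier of depth $k$.

If (3) has a solution and no multiplier exists, there are an information structure and a process $v\ne0$, Gaussian given $\alpha$, such that $u^*+\tau v$ is an equilibrium of depth $k$ for every $\tau\in\mathbb R$. For $\tau\ne0$ its network mean field is random.

Sufficiency rests on the following estimate.

**Lemma 2.** Let $\Lambda$ be a multiplier of depth $k$. For any filtration on $\Omega$ for which $\alpha$ is $\mathcal F_0$-measurable, and any $v\in L^2(\Omega;U)$,

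$$\|v\|\le C\|\Lambda\|\big(\|\mathcal PG(\mathbb M)v\|+\|(I-\mathcal P)O_k(\mathbb M)v\|\big). \tag{11}$$

Here $C$ depends only on the nodal parameters, $T$, $k$ and a bound on $\|\mathbf M\|_{\rm op}$.

*Proof.* Apply (10) to $r_j\phi\otimes h$, where $r_j$ are the Rademacher functions, $\phi\in L^2[0,1]$ and $h\in U$. These vectors tend weakly to zero and $r_j^2=1$. By (7), in the limit $\mathbf M$ may be replaced by $0$. As $\phi$ is arbitrary,

$$\langle\Lambda_\alpha O_k(0)h,G(0)h\rangle\ge\|h\|^2\qquad\text{for all }\alpha\text{ and }h. \tag{12}$$

Put $o=O_k(\mathbb M)v$ and $g=G(\mathbb M)v$. The operators $\Lambda$ and $\mathbb M$ commute with $\bar{\mathbb E}$. Applying (10) to $\bar{\mathbb E}v$ and (12) to $v-\bar{\mathbb E}v$ therefore gives $\|v\|^2\le\langle\Lambda o,g\rangle$. By causality $\Lambda\mathcal Po$ is adapted, so

$$\|v\|^2\le\langle\Lambda\mathcal Po,\mathcal Pg\rangle+\langle\Lambda(I-\mathcal P)o,g\rangle .$$

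Since $\|o\|+\|g\|\le C\|v\|$, this proves (11). ∎

*Proof of Theorem 1.* If a multiplier exists, then $G(\mathbf M)$ is injective and (3) has a solution. Lemmas 1 and 2 give $k$-determinacy.

Suppose now that no multiplier exists. We construct $v\ne0$ satisfying (8). Write $O=O_k$.

*Step 1: Separation.* Let $\Lambda$ range over all continuous causal families. The symmetric parts of the operators $G(\mathbf M)^*\Lambda O(\mathbf M)$ form a linear space. By assumption it misses the open cone of uniformly positive self-adjoint operators. The Hahn–Banach theorem gives a positive linear functional $\varphi$ on the bounded operators of $\mathcal H$, invariant under adjoints, with

$$\varphi(I)=1,\qquad\varphi\big(G(\mathbf M)^*\Lambda O(\mathbf M)\big)=0\quad\text{for all }\Lambda. \tag{13}$$

*Step 2: The aggregate covariance.* On compact operators, $\varphi$ has the form $\operatorname{tr}(\Gamma\,\cdot)$ for a trace class operator $\Gamma\ge0$. Taking for $\Lambda$ the projection onto the first component in (13), and using (7), we get

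$$0=\varphi(G(0))+\operatorname{tr}\big(\Gamma(G(\mathbf M)-G(0))\big).$$

Since $\varphi(G(0))\ge1$, we have $\Gamma\ne0$.

The functional $\psi=\varphi-\operatorname{tr}(\Gamma\,\cdot)$ vanishes on compact operators. It is also positive. Indeed, if $\mathbb T\ge0$ and $P_j\uparrow I$ are finite-rank projections, then

$$\varphi(\mathbb T)\ge\varphi(\mathbb T^{1/2}P_j\mathbb T^{1/2})\longrightarrow\operatorname{tr}(\Gamma\mathbb T).$$

*Step 3: The individual covariances.* For $a,b\in U$, define a signed measure $\nu_{a,b}$ on $[0,1]$ by

$$\int\phi\,d\nu_{a,b}=\psi(\phi\otimes ab^*),\qquad\phi\in C[0,1].$$

It is symmetric and bilinear in $(a,b)$, has total variation at most $\|a\|\|b\|$, and is non-negative when $a=b$. For an orthonormal basis $(e_j)$ of $U$,

$$\sum_j\nu_{e_j,e_j}([0,1])\le\psi(I)\le1 .$$

Take the densities of the absolutely continuous parts of the measures $\nu_{e_i,e_j}$. Testing on finite rational vectors shows that they form a non-negative matrix for almost every $\alpha$. They thus define operators $\Gamma_\alpha\ge0$ on $U$ with $\int\operatorname{tr}\Gamma_\alpha\,d\alpha\le1$. By continuity, $\langle a,\Gamma_\alpha b\rangle$ is the density of the absolutely continuous part of $\nu_{a,b}$ for all $a,b$.

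*Step 4: The Gaussian process.* On $\Omega^0$, let $\bar v$ be a centered Gaussian element of $\mathcal H$ with covariance $\Gamma$. On $\Omega^1$, take independent standard normal variables $\chi_j$, independent of $(\alpha,\xi,w)$. Put

$$v=\bar v_\alpha+\check v,\qquad\check v=\sum_j\chi_j\Gamma_\alpha^{1/2}e_j .$$

Let $\bar o=O(\mathbf M)\bar v$ and $\bar g=G(\mathbf M)\bar v$. Since $\bar{\mathbb E}\check v=0$,

$$o:=O(\mathbb M)v=\bar o_\alpha+O(0)\check v,\qquad g:=G(\mathbb M)v=\bar g_\alpha+G(0)\check v .$$

Expanding $\bar v$ in eigenvectors of $\Gamma$ shows that $(o,g)$ is centered and jointly Gaussian given $\alpha$.

Let $a\in U^{k+2}$ be supported in $[0,t]$, and let $b\in U$ be supported in $[t,T]$. The family $\Lambda_\alpha=\phi(\alpha)\,ba^*$ is causal. By (7), equation (13) for this family reads

$$\int\phi(\alpha)\,\mathbb E\big[\langle a,\bar o_\alpha\rangle\langle b,\bar g_\alpha\rangle\big]d\alpha+\int\phi\,d\nu_{O(0)^*a,\;G(0)b}=0 .$$

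This holds for every $\phi$. Taking absolutely continuous parts gives

$$\mathbb E\big[\langle a,o\rangle\langle b,g\rangle\mid\alpha\big]=0\qquad\text{for almost every }\alpha.$$

By separability and continuity, one null set serves for all $t,a,b$. Hence, given $\alpha$, the future $1_{[t,T]}g$ is independent of the past $1_{[0,t]}o$.

*Step 5: The information structure.* Let $\mathcal F_t$ be generated by $\alpha$, $\xi$, $w|_{[0,t]}$ and $1_{[0,t]}o$. Then $w$ is a Wiener process for this filtration and $o$ is adapted. Step 4 gives $\mathbb E[1_{[t,T]}g\mid\mathcal F_t]=0$. So $g$ is orthogonal to all adapted step processes, and $\mathcal Pg=0$. Thus every multiple of $v$ satisfies (8).

Finally, $v$ changes the mean field by $\mathbb MX(\mathbb M)v$, which is centered given $\alpha$. This change is not zero, because the best response to $\mathbf z$ is unique and $v\ne0$. ∎

### B. Spectral Decomposition of the Criterion

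Although the equilibria do not decompose along eigendirections, the criterion often does. Consider a single causal operator $\Lambda$ and the inequality

$$\langle\Lambda O_k(\lambda)v,G(\lambda)v\rangle\ge\|v\|^2\qquad\text{for all }v\in U. \tag{14}$$

Call $\mathbf M$ *homogeneous* if, for each non-zero eigenvalue, the squares of an orthonormal basis of its eigenspace sum to a constant. Examples are the graphons $m(\alpha-\beta)$ with $m$ of period one, and the step graphons of vertex-transitive graphs.

**Corollary 1 (Spectral Criterion).**

(a) If one causal $\Lambda$ satisfies (14) for all $\lambda\in\sigma(\mathbf M)$, then the game is $k$-determinate.

(b) If $\mathbf M$ is homogeneous, this condition is also necessary.

(c) If $D=0$ and $\mathbf M$ is positive semidefinite, the game is $0$-determinate if and only if one causal $\Lambda$ satisfies (14), with $k=0$, at the two points $\lambda=0$ and $\lambda=\|\mathbf M\|_{\rm op}$.

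*Proof.* A constant family $\Lambda$ preserves the eigenspaces, which proves (a).

Now let $(\Lambda_\alpha)$ be a multiplier and let $f$ be a normalized eigenfunction with eigenvalue $\lambda$. By (10) applied to $f\otimes v$, and by (12), the operator $\int f(\alpha)^2\Lambda_\alpha\,d\alpha$ satisfies (14) at $\lambda$ and at $0$. In case (b), averaging over a basis of the eigenspace gives the same operator $\int\Lambda_\alpha\,d\alpha$ for every $\lambda$. In case (c), take a top eigenfunction and note that the left side of (14) is affine in $\lambda$. ∎

For terminal costs, case (c) reduces to a matrix inequality. Let $\Phi$ be the transition matrix of $A$, and put

$$W_t=\int_t^T\Phi(T,s)S\,\Phi(T,s)^\top ds,\qquad N_t(\lambda)=I+Q_T(I-\lambda H)W_t .$$

**Proposition 1.** Let $D=Q=0$, and let $\mathbf M$ be positive semidefinite with top eigenvalue $\lambda_1>0$. The game is $0$-determinate if and only if there is $V\in\mathbb R^{n\times n}$ such that $N_t(0)^\top VN_t(\lambda_1)$ has positive definite symmetric part for all $t\in[0,T]$.

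*Proof.* Let $\tilde x=X(0)v$. Condition (8) says that $v=-B^\top\Phi(T,t)^\top\theta_t$, where

$$\theta_t=\mathbb E[Q_T(I-H\mathbb M)\tilde x(T)\mid\mathcal F_t].$$

With $\theta_{0-}=0$, integration by parts gives $\tilde x(T)=-\int W_t\,d\theta_t$. Put

$$y_0=\int N_t(0)\,d\theta_t,\qquad y_1=\int N_t(\lambda_1)\,d\theta_t .$$

Let $\mathbb T$ be the compression of $\mathbb M/\lambda_1$ to $L^2(\mathcal F_T)$, so that $0\le\mathbb T\le I$. The solutions of (8) then correspond one-to-one to the square integrable martingales $\theta$ with $y_0=\mathbb T(y_0-y_1)$.

Suppose that $V$ exists. Taking $t=T$ gives $V+V^\top>0$. With $y=y_0-y_1$,

$$\mathbb E[y_0^\top Vy_1]=-\langle y,(\mathbb T(I-\mathbb T)\otimes V)y\rangle\le0 .$$

By the Itô isometry, the left side is at least $C^{-1}\mathbb E|\theta_T|^2$. Hence $\theta=0$.

Suppose that $V$ does not exist. Separation in $\mathbb R^{n\times n}$ gives finitely many times $t_j$ and vectors $a_j\ne0$ with

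$$\sum_jN_{t_j}(0)a_ja_j^\top N_{t_j}(\lambda_1)^\top=0 .$$

Reveal independent standard normal variables $\chi_j$ at the times $t_j$, and let $\hat\theta_t=\sum_{t_j\le t}\chi_ja_j$. The associated Gaussian vectors $\hat y_0,\hat y_1$ are independent. Take $\omega^0=\hat y_0$, and include the residual $\chi-\mathbb E[\chi\mid\hat y_0]$ in $\omega^1$. For a top eigenfunction $f$, the non-zero martingale $\theta=f(\alpha)\hat\theta$ satisfies $y_0=\mathbb T(y_0-y_1)$. ∎

## V. Observation Depth and the Operator Riccati Equation

Let the matrices $Y(t,\lambda)$ and $Z(t,\lambda)$ solve

$$\begin{aligned}\dot Y&=YA^\top-ZS,&Y(T)&=I,\\\dot Z&=-YQ(I-\lambda H)-Z(A+\lambda D),&Z(T)&=Q_T(I-\lambda H).\end{aligned}$$

Put $\Delta=\det Y$. If $\Delta$ does not vanish, then $F=Y^{-1}Z$ solves (4). Conversely, if $F$ exists, then $Z=YF$ and $\dot Y=Y(A^\top-FS)$, so $Y$ is invertible. Thus (R) says that

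$$\delta:=\min\{\Delta(t,\lambda):t\in[0,T],\ \lambda\in\sigma(\mathbf M)\}>0 .$$

**Theorem 2 (Riccati Equation and Depth).** The following are equivalent.

(i) Condition (R) holds.

(ii) The game is $k$-determinate for some finite $k$.

(iii) System (3) has a solution and, on every information structure, $u^*$ is the only equilibrium that has every depth.

Under (R), the game is $k$-determinate in each of the following cases:

(a) $k\ge d(\mathbf M)$;

(b) $k\ge0$, $D=0$, and $QH$ and $Q_TH$ are symmetric;

(c) $k\log k\ge C(1+\log(1/\delta))$, where $C$ depends only on the nodal parameters, $T$ and a bound on $\|\mathbf M\|_{\rm op}$.

*Proof.* If $(v,x,p)$ satisfies the differential equations in (6) and $g=v+B^\top p$, direct differentiation gives

$$\frac d{dt}(Yp-Zx)=-ZBg. \tag{15}$$

The implication (ii)⇒(iii) is immediate.

*(iii)⇒(i).* Suppose that $Y(t_0,\lambda)p_0=0$ with $p_0\ne0$ and $\lambda\in\sigma(\mathbf M)$. Then $\lambda\ne0$, so $\lambda$ has an eigenfunction $f$.

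On $[t_0,T]$, solve the differential equations in (6) with the input $v_0=-B^\top p$, starting from $(x,p)=(0,p_0)$. By (15), the terminal condition in (6) holds. Extend $v_0$ by zero before $t_0$. Then

$$v_0\ne0,\qquad G(\lambda)v_0=0\ \text{ on }[t_0,T]. \tag{16}$$

The first assertion holds because $v_0=0$ would force $x=0$ and then $p=0$.

Announce a fair random sign $\chi(\omega^0)$ to all agents at time $t_0$, and put $v=\chi f(\alpha)v_0$. Every $O_k(\mathbb M)v$ is adapted. The process $G(\mathbb M)v$ vanishes after $t_0$ and has zero conditional mean before $t_0$. By Lemma 1, (iii) fails.

*(i)⇒(ii).* Fix $\lambda\in\sigma(\mathbf M)$ and $v\in U$. Let $(x,p)$ solve (6), and put $g=G(\lambda)v$ and $r=v+B^\top Fx$. Integrating (15) back from $T$ gives

$$r(t)=g(t)-B^\top Y(t)^{-1}\int_t^TZBg\,ds .$$

For a bounded scalar weight $\vartheta(t)$, Fubini's theorem yields

$$\int_0^T\vartheta|r|^2dt=\langle h,g\rangle,\qquad h(t)=\vartheta r(t)-B^\top Z(t)^\top\int_0^t\vartheta\,Y^{-\top}Br\,ds. \tag{17}$$

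We next bound $v$ by $r$. Let $\hat X$ be the fundamental matrix of $A+\lambda D-SF$ with $\hat X(T)=I$. The pair $(\hat X,F\hat X)$ solves the linear differential equations in (6) with input $-B^\top p$, so it is bounded independently of $\delta$. Liouville's formula gives $\det\hat X\ge\Delta/C$. Since

$$v(t)=r(t)-B^\top F\hat X(t)\int_0^t\hat X^{-1}Br\,ds,$$

we obtain

$$\|v\|\le C\delta^{-1}\|r\|. \tag{18}$$

Take $\vartheta=1$ in (17). We have $Br=\dot x-(A+\lambda D-SF)x$ and $\frac d{dt}Y^{-\top}=-Y^{-\top}(A-SF^\top)$. Integration by parts gives $h=v+\Xi(\lambda)x$, where

$$(\Xi(\lambda)x)(t)=B^\top(F-F^\top)x(t)-B^\top Z(t)^\top\int_0^tY^{-\top}\big(S(F-F^\top)-\lambda D\big)x\,ds .$$

The operator $\Xi(\lambda)$ is causal and norm continuous on $\sigma(\mathbf M)$. By (17) and (18),

$$\langle v+\Xi(\lambda)x,\;G(\lambda)v\rangle\ge C^{-1}\delta^2\|v\|^2 .$$

Approximate $\Xi$ uniformly on $\sigma(\mathbf M)$ by a polynomial $\sum_{j\le k}\lambda^j\Xi_j$ with causal coefficients. For a good enough approximation, a multiple of $(I,\Xi_0,\dots,\Xi_k)$ satisfies (14). This proves (ii).

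*Cases (a) and (b).* In case (a) the spectrum has $d(\mathbf M)+1$ points, so interpolation of degree $d(\mathbf M)$ is exact. In case (b) the matrix $F$ is symmetric, so $\Xi=0$.

*Case (c).* Take $\vartheta=\Delta^2$ in (17). Since $\Delta Y^{-1}=\operatorname{adj}Y$, we get $h=\Theta(\lambda)(v,x)$ with $\Theta$ causal and entire. Gronwall's inequality gives $\|\Theta(\lambda)\|\le Ce^{C|\lambda|}$ on $\mathbb C$.

By Cauchy's estimates, for $k\ge C$ the Taylor polynomial $\Theta_k$ of degree $k-1$ is within $(C/k)^k$ of $\Theta$ on $\sigma(\mathbf M)$. With (17) and (18), this gives

$$\langle\Theta_k(\lambda)(v,x),G(\lambda)v\rangle\ge\big(C^{-1}\delta^4-(C/k)^k\big)\|v\|^2. \tag{19}$$

The coefficient is positive under (c), and (19) also holds with $\mathbb M$ in place of $\lambda$.

Let $v$ satisfy (8), and let $(x,p)$ solve (6) with $\mathbb M$ in place of $\lambda$. For $j<k$, the process

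$$B\,\mathbb M^jv=\Big(\frac d{dt}-A\Big)\mathbb M^jx-D\,\mathbb M^{j+1}x$$

is adapted. Moreover, $v=-B^\top\mathcal Pp$ takes values in the range of $B^\top$, on which $B$ is injective. Hence $\mathbb M^jv$ is adapted for $j<k$, and so is $\Theta_k(\mathbb M)(v,x)$. The left side of (19) therefore vanishes, and $v=0$. ∎

**Remark 1.** Suppose that (4) is solvable for all $\lambda$ in a compact set containing $0$. The proof of (i)⇒(ii) then gives one depth and one multiplier for all networks, dense or sparse, whose spectrum lies in that set.

## VI. Convergence Analysis for Finite Networks

Partition $[0,1]$ into intervals $I_1,\dots,I_K$ of lengths $a_i$, one for each agent. Let $\mathbf M^{[K]}$ be the step graphon with values $m_{ij}$. Agent $i$ has dynamics (1) and cost $J_i$ given by (2), with

$$z_i=\sum_ja_jm_{ij}x_j .$$

The cluster model of [1] has $a_i=1/(N|\mathcal C_q|)$ for $i\in\mathcal C_q$. The largest individual influence is $\rho=\max_{i,j}a_j|m_{ij}|$. For neighborhood averages on a regular graph, $\rho$ is the reciprocal of the degree.

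The pairs $(\xi_i,w_i)$ of initial states and noises are independent. Agent $i$ has an arbitrary filtration that contains $\xi_i$ at time $0$ and for which $w_i$ is a Wiener process. Its control is adapted to that filtration.

We regard profiles as random step functions. Thus $\|u\|^2=\sum_ia_i\mathbb E\|u_i\|_U^2$, and $\mathcal P$ acts agent by agent. Lemma 2 applies with $\Omega^1$ trivial. Define the average regret $\varepsilon=\sum_ia_i\varepsilon_i$ and the observation error $\kappa$ by

$$\varepsilon_i=J_i(u)-\inf_{u_i'}J_i(u_i',u_{-i}),\qquad\kappa=\sum_{j=0}^k\big\|(I-\mathcal P)(\mathbf M^{[K]})^jx\big\| .$$

The infimum is over adapted controls. Deviations are open-loop: the control processes of the other agents stay fixed.

**Theorem 3 (Finite Networks).**

(a) Suppose that $\sum_ja_j|m_{ij}|\le c$ and $\mathbb E|\xi_i|^2\le c$ for all $i$, and that $\mathbf M^{[K]}$ has a multiplier of depth $k$ with norm at most $c$. Let $\mathbf z^{[K]}$ and $u^*$ be given by (3) and (5) for $\mathbf M^{[K]}$ and the means $\mathbb E\xi_i$. If $\rho\le\rho_0$, then every profile satisfies

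$$\|u-u^*\|^2+\sup_t\|z(t)-\mathbf z^{[K]}(t)\|^2\le C(\varepsilon+\kappa^2+\rho).$$

The constants $C$ and $\rho_0>0$ depend only on the nodal parameters, $T$, $k$ and $c$.

(b) Consider a sequence of such games with uniformly bounded $m_{ij}$ and $\mathbb E|\xi_i|^2$. Suppose that $\max_ia_i\to0$, that $\|\mathbf M^{[K]}-\mathbf M\|_{\rm op}\to0$, and that the initial means converge to $\mathbf x_0$ in $L^2$. Suppose also that (3) has a solution for $\mathbf M$. Then the limit game is $k$-determinate if and only if

$$\sup_t\|z(t)-\mathbf z(t)\|\to0$$

for every sequence of filtrations and profiles with $\varepsilon+\kappa\to0$.

*Proof.* We first relate regret to the first-order condition. Let $p_i$ solve (9), and put $\gamma=\mathcal P(u+B^\top p)$.

If agent $i$ adds $h$ to its control, the change in $z$ solves a linear equation whose forcing at agent $j$ is $a_im_{ji}Bh$. By Gronwall's inequality in the maximum norm, $z_i$ changes by at most $C\rho\|h\|_U$. Hence, for adapted $h$,

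$$J_i(u_i+h,u_{-i})-J_i(u)=2\langle\gamma_i,h\rangle+q_i(h)+O(\rho\,b_i\|h\|).$$

Here $\|h\|^2\le q_i(h)\le C\|h\|^2$, and $b_i^2$ is one plus the integrated and terminal second moments of $(x_i,z_i)$. Taking for $h$ a small negative multiple of $\gamma_i$ gives the first bound below. Minimizing over $h$ gives the second:

$$\|\gamma_i\|^2\le C(\varepsilon_i+\rho^2b_i^2),\qquad\varepsilon_i\le C(\|\gamma_i\|^2+\rho^2b_i^2). \tag{20}$$

(a) By (10), $\|G(\mathbf M^{[K]})^{-1}\|\le C$, so $\|u^*\|\le C$. The reference states $x_i^*$, driven by $\mathbf z_i^{[K]}$, are independent and have bounded variances. Therefore

$$\sup_t\|\mathbf M^{[K]}x^*(t)-\mathbf z^{[K]}(t)\|^2\le C\rho .$$

Put $v=u-u^*$. Up to errors of norm $C\sqrt\rho$, the following statements hold:

- $x-x^*=X(\mathbf M^{[K]})v$, uniformly in time;
- $\gamma=\mathcal PG(\mathbf M^{[K]})v$;
- $(\mathbf M^{[K]})^jx^*$ is adapted for $0\le j\le k$.

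Also $\sum_ia_ib_i^2\le C(1+\|v\|^2)$. Lemma 2 and (20) now give

$$\|v\|\le C\big(\sqrt\varepsilon+\kappa+\sqrt\rho+\rho\|v\|\big).$$

For small $\rho$ the last term is absorbed. The bound on $z$ follows from the first statement in the list.

(b) If $\Lambda$ is a multiplier for $\mathbf M$, then $2\Lambda$ is one for $\mathbf M^{[K]}$ when $K$ is large. Moreover, $G(\mathbf M^{[K]})^{-1}\to G(\mathbf M)^{-1}$, so $\mathbf z^{[K]}\to\mathbf z$. Part (a) gives the convergence.

Conversely, suppose that there is no multiplier. Take $v$ and $o$ from the proof of Theorem 1, and let $\tilde x=X(\mathbb M)v$. Give agent $i$ an independent uniform label $\alpha_i\in I_i$ and an independent copy $\omega_i^1$ of the Gaussian variables. These and $\omega^0$ are taken independent of all the pairs $(\xi_j,w_j)$.

For $y\in L^2(\Omega)$, put $y_i^\sharp=y(\omega^0,\alpha_i,\omega_i^1)$, so that $\|y^\sharp\|=\|y\|$. Computing the mean and variance given $\omega^0$ yields

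$$\|\mathbf M^{[K]}y^\sharp-(\mathbb My)^\sharp\|\le\Big(\|\mathbf M^{[K]}-\mathbf M\|_{\rm op}+C\max_i\sqrt{a_i}\Big)\|y\|. \tag{21}$$

Let agent $i$ observe $\xi_i$, $w_i$, $\alpha_i$ and $o_i^\sharp$. Let it use the control (5) for the node $\alpha_i$, plus $v_i^\sharp$. By the construction of $v$, this is the best response to the field $\zeta_i=(\mathbf z+\mathbb M\tilde x)_i^\sharp$.

Under that field its state would be the adapted process $\hat x_i=x_i^*+\tilde x_i^\sharp$. The difference $x_i^*-\mathbf x_{\alpha_i}$ is a fixed linear function of $\xi_i-\mathbf x_0(\alpha_i)$ and $w_i$. Independence, convergence of the initial means and (21) therefore give $\mathbf M^{[K]}\hat x-\zeta\to0$. By Gronwall's inequality, $x-\hat x\to0$ and $z-\zeta\to0$, uniformly in time.

It follows that $\gamma\to0$, and then $\varepsilon\to0$ by (20). Iterating (21) gives $\kappa\to0$. But the averaged variance of $\zeta$ is at least $\|\mathbb M\tilde x\|^2>0$, so $z$ does not converge to $\mathbf z$. ∎

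## VII. Examples

### A. A Controlled Oscillator

Examples 1 and 2 share the following computation. Take $n=2$ and $Q=0$. On $[0,2]$ let

$$A=\pi\mathsf J,\qquad\mathsf J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\sqrt2\,e_1e_1^\top,\qquad D=0 .$$

The controllability Gramian over a time $\tau$ is

$$W(\tau)=\tau I+\frac{\sin\pi\tau}{\pi}\begin{bmatrix}\cos\pi\tau&\sin\pi\tau\\\sin\pi\tau&-\cos\pi\tau\end{bmatrix}.$$

Suppose that in mode $\lambda$ we have $Y(2)=I$ and $Z(2)=L:=\ell I+\mu e_1e_2^\top$, and that (6) gives $p(2)=Lx(2)$. Then $Y(2-\tau)=(I+LW(\tau))e^{-A^\top\tau}$, so

$$\Delta(2-\tau)=(1+\ell\tau)^2+\frac{\sin^2\pi\tau}{\pi^2}\,(\pi\mu-\ell^2). \tag{22}$$

This is positive for all $\tau\ge0$ if $\pi\mu>\ell^2$ and $1+\ell\tau$ has no integer zero.

To test (14), let $\phi(t)=B^\top e^{A^\top(2-t)}e_1$ and

$$v=(1+\ell)\,\phi\,1_{[0,1)}-\ell\,\phi\,1_{[1,2]}.$$

Since $W(1)=I$ and $W(2)=2I$, we get $x(2)=e_1$ and $G(\lambda)v=(1+2\ell)\,\phi\,1_{[0,1)}$. For any causal $\Lambda$ it follows that

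$$\langle\Lambda O_k(\lambda)v,G(\lambda)v\rangle=(1+\ell)(1+2\ell)\,q(\lambda), \tag{23}$$

where $q$ is a polynomial of degree at most $k$ that depends only on $\Lambda$.

### B. Example 1: Constant Coefficients on a Stochastic Block Model

Take the oscillator with

$$T=2,\qquad Q_T=I,\qquad H=\begin{bmatrix}5&-3\\0&5\end{bmatrix}.$$

Let $\mathbf M$ have two equal blocks, with value $1$ within blocks and $1/3$ between them. It is homogeneous, and $\sigma(\mathbf M)=\{0,1/3,2/3\}$. At these three points,

$$(\ell,\mu)=(1,0),\quad(-2/3,1),\quad(-7/3,2).$$

By (22), condition (R) holds. Since the coefficients are constant, it holds for every horizon.

The factor $(1+\ell)(1+2\ell)$ has signs $+,-,+$, which no affine $q$ can match. By Corollary 1(b) and (23), the game with $T=2$ is **not $1$-determinate**. Thus it has equilibria with random mean fields in which every agent observes its state and its network mean field. By Theorem 2(a) it is $2$-determinate.

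On the constant graphon $\mathbf M\equiv1/3$ the signs are $+,-$. This classical mean field game is therefore $1$-determinate but not $0$-determinate.

### C. Example 2: The Bound $d(\mathbf M)$ Is Attained

Fix $d\ge1$ and $\beta>0$. Let $\lambda_j=(2d+j)\beta$ for $1\le j\le d$, and take the homogeneous graphon

$$\mathbf M(\alpha,\alpha')=\lambda_d+2\sum_{j=1}^{d-1}\lambda_j\cos2\pi j(\alpha-\alpha').$$

Extend the oscillator to $T=3$ by setting $A=B=0$ and $D=(\pi/\beta)\mathsf J$ on $(2,3]$. Let $Q_T=\frac23I$ and $H=e_1e_2^\top/(2d\beta)$.

Then $Y=I$ on $[2,3]$, and in mode $\lambda_j$ we have $L=(-1)^j\frac23(I-\lambda_jH)$. For odd $j$, this gives $\ell=-2/3$ and $\mu\in(2/3,1]$. For even $j$, it gives $\ell=2/3$ and $|\mu|\le1$. In both cases (22) is positive, so (R) holds.

At $\lambda=0$ we have $\ell=2/3$. The factor in (23) thus alternates in sign over the $d+1$ points of the spectrum, and $q$ needs degree at least $d$. The game is $k$-determinate **exactly when $k\ge d=d(\mathbf M)$**.

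### D. Example 3: A Riccati Equation Solvable on Every Graphon

No fixed depth suffices even among models for which (4) is solvable at every real $\lambda$. Fix $k$, put $d=2k+2$, and identify $\mathbb R^6$ with $\mathbb C^3$. Take $T=2$, $A=Q=H=0$ and $Q_T=I$.

- On $[0,1]$, let $D=0$ and $Bu=\sqrt3\,(1,\sqrt2,1)^\top u_1$.
- On $(1,2]$, let $B=0$ and $D=\frac{2\pi d^2}{3}\operatorname{diag}(0,\mathrm i,2\mathrm i)$.

With $\theta=2\pi d^2\lambda/3$,

$$G(\lambda)v=v+1_{[0,1]}\,L(\lambda)\Big(\int_0^1v_1\,dt\Big)e_1,\qquad L(\lambda)=12\cos^2(\theta/2)\,e^{\mathrm i\theta}.$$

A solution of (16) would require $1+(1-t_0)L(\lambda)=0$ with $t_0<1$. Since $L(\lambda)$ is never negative real, (R) holds for every graphon.

Now take the homogeneous graphon

$$\mathbf M(\alpha,\alpha')=\Big(\frac{\sin d\pi(\alpha-\alpha')}{d\sin\pi(\alpha-\alpha')}\Big)^2\in[0,1].$$

Its spectrum consists of $\lambda_j=j/d^2$ for $0\le j\le d$. Suppose that the game is $k$-determinate. Testing (14) on $v=1_{[0,1]}e_1$ gives a complex polynomial $q$ of degree at most $k$ with

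$$\operatorname{Re}\big[q(\lambda_j)(1+L(\lambda_j))\big]\ge1,\qquad0\le j\le d. \tag{24}$$

Let $\zeta=e^{2\pi\mathrm i/3}$. Then $1+L(\lambda_j)$ equals $13$ if $3$ divides $j$, and $1+3\zeta^j$ otherwise. Put $b_j=1$ in the first case and $b_j=13$ in the second. The sequence $b_j(1+L(\lambda_j))$ has period three and mean zero, so it is a combination of $\zeta^j$ and $\zeta^{2j}$.

Let $c_j>0$ be the coefficients of $(1+s+s^2)^{k+1}$. This polynomial vanishes to order $k+1$ at $\zeta$ and $\zeta^2$. Hence

$$\sum_{j=0}^dc_jb_j\,q(\lambda_j)(1+L(\lambda_j))=0,$$

which contradicts (24). The game is not $k$-determinate.

## VIII. Conclusion

The LQG-GMFG solution is the only equilibrium of depth $k$, across all information structures, exactly when a causal multiplier built from the depth-$k$ observations makes the game strongly monotone. The operator Riccati equation is the exact criterion once the depth is large enough. The required depth can equal the number of distinct non-zero eigenvalues of the graphon.

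Two questions are left open. Our examples requiring depth greater than two have piecewise constant coefficients, and we do not know whether the required depth is unbounded for constant coefficients. Theorem 3 also does not cover finite games in which one agent's deviation changes the actions of the others or the signals it later receives.

## References

[1] S. Gao, P. E. Caines, and M. Huang, "LQG graphon mean field games: Analysis via graphon invariant subspaces," arXiv:2004.00679.

[2] P. E. Caines and M. Huang, "Graphon mean field games and their equations," *SIAM J. Control Optim.*, 2021.

[3] R. M. Townsend, "Forecasting the forecasts of others," *J. Political Economy*, 1983.

[4] A. Aurell, R. Carmona, and M. Laurière, "Stochastic graphon games: II. The linear-quadratic case," arXiv:2105.12320.

[5] T. Chen and M. Huang, "Risk-sensitive linear-quadratic-Gaussian graphon mean-field games," arXiv:2604.23313.

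[6] D. Xu, Z. Gou, N. Huang, and S. Gao, "Linear-quadratic graphon mean field games with common noise," arXiv:2401.09030.

[7] M. Cirant and D. F. Redaelli, "On the unimportance of distant players in sparse stochastic differential network games," arXiv:2604.27157.

[8] M. Huang and M. Zhou, "Linear quadratic mean field games: Asymptotic solvability and relation to the fixed point approach," *IEEE Trans. Autom. Control*, 2020.

[9] D. Lacker, "A general characterization of the mean field limit for stochastic differential games," *Probab. Theory Related Fields*, 2016.

[10] L. Campi and M. Fischer, "Correlated equilibria and mean field games: A simple model," *Math. Oper. Res.*, 2022.

[11] D. Bergemann and S. Morris, "Robust predictions in games with incomplete information," *Econometrica*, 2013.

[12] T. Ui, "Bayesian Nash equilibrium and variational inequalities," *J. Math. Econom.*, 2016.

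[13] M. Miyashita and T. Ui, "On the Pettis integral approach to large population games," preprint, 2024.

[14] A. Neyman, "Correlated equilibrium and potential games," *Int. J. Game Theory*, 1997.

[15] S. Hart and D. Schmeidler, "Existence of correlated equilibria," *Math. Oper. Res.*, 1989.

[16] R. B. Myerson, "Dual reduction and elementary games," *Games Econom. Behav.*, 1997.

[17] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[18] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, 1993.

[19] P.-A. Bliman, "A convex approach to robust stability for linear systems with uncertain scalar parameters," *SIAM J. Control Optim.*, 2004.

[20] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.

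[21] D. Lacker and A. Soret, "A label-state formulation of stochastic graphon games and approximate equilibria on large networks," *Math. Oper. Res.*, 2023.
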